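# Free parameters in the spectral decomposition of structured matrix polynomials: an explicit formula and a sharp exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral decomposition of an $n\times n$ $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomial of degree $k\ge2$ involves a matrix $X$ subject to quadratic matrix equations. We study their solution by rational formulas whose size is bounded in terms of $n$ and $k$, with the spectral data and a nonsingular leading coefficient prescribed. For seven of the eight classes we give one-to-one formulas. In the remaining, real symmetric, class we consider monic polynomials with simple real eigenvalues. For $n\ge3$, the least possible worst-case number of parameter values per solution is exactly $2^h$, where $h=(k-1)n/2$ for odd $k$ and $h=kn/2-1$ for even $k$. For $n=2$ there is no rational parametrization. The lower bound $2^h$ also holds for direct parametrizations of the monic real symmetric or Hermitian polynomials of order $n\ge2$ with prescribed simple real eigenvalues.

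## 1. Introduction

Let $(\mathbb K,\star)$ be $(\mathbb R,T)$ or $(\mathbb C,H)$, let $\epsilon_1,\epsilon_2\in\{1,-1\}$, and put $\epsilon=\epsilon_1\epsilon_2$. A matrix polynomial
$$P(\lambda)=\sum_{j=0}^k\lambda^jA_j,\qquad A_j\in\mathbb K^{n\times n},\quad k\ge2,$$
is $(\star,\epsilon_1,\epsilon_2)$-structured if its even coefficients satisfy $A_j^\star=\epsilon_1A_j$ and its odd coefficients satisfy $A_j^\star=\epsilon_2A_j$. The eight classes include the $T$-symmetric $(T,1,1)$, $T$-skew-symmetric $(T,-1,-1)$ and Hermitian $(H,1,1)$ polynomials.

Zhao, Yuan and Liu [1, Theorem 2.2], extending [2, 3, 4], described such a polynomial with nonsingular $A_k$ by a standard pair $(X,J)$ and a nonsingular matrix $\Gamma$ with
$$\Gamma^\star=\epsilon_2\Gamma,\qquad \Gamma J^\star=\epsilon J\Gamma.\tag{1.1}$$
The $n\times kn$ matrix $X$ in their description is not free. If the leading coefficient is $A$, then $X$ must satisfy
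$$XJ^r\Gamma X^\star=0\quad(0\le r\le k-2),\qquad XJ^{k-1}\Gamma X^\star=A^{-1}.\tag{1.2}$$
We denote the solution set by $\mathcal X=\mathcal X(J,\Gamma,A)$. For inverse eigenvalue problems one would like to replace (1.2) by free parameters, as the Cayley transform does for $XX^T=I$. We ask how far this is possible.

For symmetric quadratic polynomials, the single condition $X\Gamma X^T=0$ is solved by an orthogonal matrix, but this does not prescribe the leading coefficient; see Lancaster and Prells [5] and Lancaster and Zaballa [6]. Isospectral families of higher degree were studied in [7] and by Garvey, Tisseur and Wang [8], where preserving structure imposes further constraints on the parameters. The closest geometric work is due to Ji and Suzuki [9, Theorems 1.3 and 1.4]. Extending a theorem of Reid, they related linear spaces on a smooth intersection of two quadrics to symmetric powers of a quadric bundle, and deduced unirationality results over $\mathbb R$. Their results do not count the real parameter values needed to represent a point.

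We call this count the *redundancy* (Definition 2.1). It is taken in the worst case over the spectral data, for formulas of bounded size. Put
$$h=\begin{cases}(k-1)n/2,&k\text{ odd},\\ kn/2-1,&k\text{ even}.\end{cases}$$
Our contributions are as follows.

(i) We give a closed formula that generates solutions of (1.2) from one known solution. In the seven classes other than the $T$-symmetric one, it yields redundancy $1$ for arbitrary Jordan structure (Theorem 2.5).

(ii) In the $T$-symmetric class with $A=I$ and simple real eigenvalues, the redundancy is exactly $2^h$ for $n\ge3$ and infinite for $n=2$ (Theorem 4.4).

(iii) Abandoning the spectral decomposition does not remove the obstruction. For $n\ge2$, the sets of monic $T$-symmetric or Hermitian polynomials with prescribed simple real eigenvalues have redundancy at least $2^h$. In the Hermitian case it is at most $2^{kn}$ (Theorem 3.6 and Corollary 3.7).

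Several tools are borrowed. Invariant neutral subspaces of low-rank updates come from Riccati theory [10]. Lemma 3.5 is the classical congruence for signatures on a fan of orderings [11]. Benoist and Pirutka [12, Corollary 0.2] used Puiseux series to exclude birational maps of bounded degree over $\mathbb R$. The obstruction for $n=2$ is the classical hyperelliptic Jacobian [13].

Throughout, $N=kn$, $\ell=\lfloor k/2\rfloor$ and $g=\ell n$. For matrices with $N$ columns we write $\langle U,V\rangle=U\Gamma V^\star$, so that
$$\langle U,V\rangle^\star=\epsilon_2\langle V,U\rangle,\qquad \langle U,VJ\rangle=\epsilon\langle UJ,V\rangle.$$
A space of row vectors is *neutral* if this form vanishes on it. For $L(\lambda)=\sum\lambda^jL_j$ we put $L[X]=\sum L_jXJ^j$.

## 2. Solving the orthogonality conditions

### 2.1. Rational formulas

Complex matrices are regarded as real vectors in the following definition.

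**Definition 2.1.** A *formula* for a semialgebraic set $\mathcal V$ is a map $\Phi=F/F_0$, where $F$ and $F_0\not\equiv0$ are polynomial in $u\in\mathbb R^p$, such that $\Phi(u)\in\mathcal V$ whenever $F_0(u)\ne0$. A formula may carry a polynomial *normalization* $q$, possibly zero. A *representation* of $V\in\mathcal V$ is a vector $u$ with
$$F_0(u)\neq0,\qquad q(u)=0,\qquad \Phi(u)=V.$$

A finite list of formulas has *redundancy at most $m$* if, for every $V$ in a dense subset of $\mathcal V$, some formula gives at least one and at most $m$ representations of $V$. It has *size at most $c$* if its length, the numbers of parameters and all degrees are at most $c$.

The *redundancy of a family* of sets is the least $m$ such that, for some $c$, every member has a list of size at most $c$ and redundancy at most $m$. It is infinite if no such $m$ exists.

In all our families $n$ and $k$ are fixed. Thus $c$ may be any function of $n$ and $k$, and the coefficients of the formulas may depend arbitrarily on the spectral data. Allowing normalizations strengthens the lower bounds. Among the upper bounds, only Corollary 3.7 uses one.

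For fixed $c$ and $m$, the existence of such a list is a first-order property of the data. The Tarski–Seidenberg principle [14] therefore applies: first-order statements keep their truth value under extension of real closed fields.

**Lemma 2.2.** *Suppose that, over every real closed extension of $\mathbb R$, each member of a semialgebraic family has a finite list of redundancy at most $m$. Then the family has redundancy at most $m$.*

*Proof.* Otherwise choose, for each $c$, a member with no such list of size at most $c$. Their ultraproduct is a member over an ultrapower of $\mathbb R$ with no such list of any size. $\square$

Our upper-bound constructions are valid over every real closed field. We write them over $\mathbb R$ and, by Lemma 2.2, do not track their size.

For $X\in\mathcal X$, put $K_X=\operatorname{col}(X,XJ,\dots,XJ^{\ell-1})$ and let $\Lambda_X$ be its row space.

**Lemma 2.3.** *Let $X\in\mathcal X$.*

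1. *The rows of $X,XJ,\dots,XJ^{k-1}$ form a basis. The space $\Lambda_X$ is neutral, and $\Lambda_X^\perp$ is spanned by the rows of $X,\dots,XJ^{k-\ell-1}$.*
2. *The equations (1.2) have surjective derivative at $X$. Hence $\mathcal X$ is smooth of a constant dimension $d$. In the $T$-symmetric case, $d=kn(n-1)/2$.*
3. *The polynomial $P_X$ with leading coefficient $A$ and standard pair $(X,J)$ satisfies*
$$P_X(\lambda)^{-1}=X(\lambda I-J)^{-1}\Gamma X^\star.\tag{2.1}$$

*Proof.* The block matrix $(\langle XJ^a,XJ^b\rangle)_{0\le a,b<k}$ is anti-triangular, with blocks $\pm A^{-1}$ on its anti-diagonal. This gives (1).

The $r$th equation takes values in $\{S:S^\star=\epsilon_2\epsilon^rS\}$. Its derivative in the direction $\dot X$ is $D_r+\epsilon_2\epsilon^rD_r^\star$, where $D_r=\epsilon^r\langle\dot X,XJ^r\rangle$. By (1), the matrices $D_0,\dots,D_{k-1}$ can be chosen arbitrarily. This gives (2).

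Finally, $P_X[X]=0$ and (1.2) give
$$P_X(\lambda)X(\lambda I-J)^{-1}\Gamma X^\star=\sum_jA_jX(\lambda^jI-J^j)(\lambda I-J)^{-1}\Gamma X^\star=I.\qquad\square$$

### 2.2. A formula for all eight classes

Fix $X_0\in\mathcal X$, and write $K_0=K_{X_0}$ and $\Lambda_0=\Lambda_{X_0}$. Call $X\in\mathcal X$ *transversal* to $X_0$ if $\langle K_X,K_0\rangle$ is nonsingular.

Let $L$ be an arbitrary monic $n\times n$ polynomial of degree $\ell$, with block companion matrix $M$. Define
$$Y=L[X_0],\qquad B=\epsilon^\ell J^{k-2\ell}\Gamma Y^\star A,\qquad \hat J=J-BY.$$
Let $W=\mathbb K^{1\times N}$ for even $k$ and $W=Y^\perp$ for odd $k$. In the odd case $\langle Y,Y\rangle=\epsilon^\ell A^{-1}$, so $W$ is always nondegenerate of dimension $2g$. Moreover,
$$W\hat J\subseteq W,\qquad \langle w,w'\hat J\rangle=\epsilon\langle w\hat J,w'\rangle\quad(w,w'\in W).\tag{2.2}$$
For odd $k$, this holds because $w\hat J$ is the orthogonal projection of $wJ$ onto $W$. For even $k$, it follows from $A^\star=\epsilon_1A$ and $\langle wBY,w'\rangle=\epsilon^\ell\langle w,Y\rangle A\langle Y,w'\rangle$.

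By (1.2),
$$\Lambda_0\subseteq W,\qquad X_0J^rB=\delta_{r,\ell-1}I\quad(0\le r<\ell),\qquad K_0\hat J=MK_0.\tag{2.3}$$
In particular, $\Pi_0=[K_0B,K_0\hat JB,\dots,K_0\hat J^{\ell-1}B]$ is block anti-triangular and nonsingular.

Take a fixed matrix $K''$ with $\langle K_0,K''\rangle=I$, replace it by its orthogonal projection onto $W$, and set
$$K'=K''-\tfrac12\langle K'',K''\rangle K_0,\qquad C=\langle K'\hat J,K'\rangle.$$
These matrices depend polynomially on $L$. They satisfy $\langle K_0,K'\rangle=I$, $\langle K',K'\rangle=0$ and $C^\star=\epsilon_1C$. Consider the linear equation
$$\epsilon M^\star Z-ZM=C,\qquad Z^\star=-\epsilon_2Z,\tag{2.4}$$
and put
$$K=K'+ZK_0,\qquad \Pi=[KB,K\hat JB,\dots,K\hat J^{\ell-1}B].$$
Finally, let $\mathcal G=\{I\}$ for even $k$, and $\mathcal G=\{U:UA^{-1}U^\star=A^{-1}\}$ for odd $k$.

**Theorem 2.4.** *The formula*
$$X=U\,[0,\dots,0,I_n]\,\Pi^{-1}K\tag{2.5}$$
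*is a bijection from the triples $(L,Z,U)$ satisfying (2.4), $\det\Pi\ne0$ and $U\in\mathcal G$ onto the solutions transversal to $X_0$. Its inverse is rational and has no poles on that set.*

*Proof.* Every complement $\Lambda$ of $\Lambda_0$ in $W$ is the row space of $K=K'+ZK_0$ for a unique $Z$. We have $\langle K,K\rangle=Z+\epsilon_2Z^\star$. When this vanishes, (2.2) and (2.3) give
$$\langle K\hat J,K\rangle=C+ZM-\epsilon M^\star Z.$$
A neutral complement equals its own orthogonal complement in $W$. Hence (2.4) says exactly that $\Lambda$ is neutral and $\hat J$-invariant.

Let $X$ be given by (2.5) with $U=I$. Its rows lie in $\Lambda$, and $X\hat J^rB=\delta_{r,\ell-1}I$ for $r<\ell$. Therefore
$$XJ^r=X\hat J^r\quad(r<\ell),\qquad XJ^\ell=X\hat J^\ell+Y.$$
Neutrality gives $\langle XJ^r,X\rangle=0$ for $r\le2\ell-2$, and
$$\langle XJ^{2\ell-1},X\rangle=\epsilon^\ell\langle XJ^{\ell-1},Y\rangle.$$
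For even $k$, the right side is $XJ^{\ell-1}BA^{-1}=A^{-1}$. For odd $k$ it is zero, and $\langle XJ^{2\ell},X\rangle=\epsilon^\ell\langle Y,Y\rangle=A^{-1}$.

Thus $X\in\mathcal X$ and $\Lambda_X=\Lambda$. Complementary neutral subspaces of $W$ pair nondegenerately, so $X$ is transversal. Left multiplication by $U\in\mathcal G$ preserves these properties. For general $U$ we also obtain
$$L[X_0]=\tilde L[U^{-1}X]\quad\text{for some monic }\tilde L\text{ of degree }\ell.\tag{2.6}$$

Conversely, let $X$ be transversal. We claim that exactly one pair $(L,U)$ satisfies (2.6). For even $k$, this follows from $\mathbb K^{1\times N}=\Lambda_0\oplus\Lambda_X$. For odd $k$, (2.6) forces $\langle Y,K_X\rangle=0$, which has a unique solution $L$. For this $L$, Lemma 2.3 gives $Y=\sum_{j\le\ell}V_jXJ^j$. Computing $\langle Y,Y\rangle$ shows that $V_\ell\in\mathcal G$, so $U=V_\ell^{-1}$.

The objects $W$, $B$ and $\hat J$ depend only on $Y$. We may therefore apply (2.3) with $(U^{-1}X,\tilde L)$ in place of $(X_0,L)$. It shows that $\Lambda_X$ is a neutral invariant complement, which determines $Z$. It also shows that $\Pi$ is nonsingular and that (2.5) returns $X$. Each step of this inverse solves a uniquely solvable linear system. $\square$

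### 2.3. The seven classes with one-to-one formulas

Call $L$ *good* if

- $M$ has simple eigenvalues, in the $T$-symmetric and $T$-skew-symmetric classes;
- $M$ and $\epsilon M^\star$ have disjoint spectra, in the other six classes.

Let $\mathcal U(X_0)$ be the Zariski open set of transversal solutions whose polynomial $L$ is good.

By (2.2), the companion matrix of $\tilde L$ in (2.6) is similar to $\epsilon M^\star$. Exchanging $X$ and $X_0$ replaces $L$ by $U\tilde LU^{-1}$. Hence
$$X\in\mathcal U(X_0)\iff X_0\in\mathcal U(X).\tag{2.7}$$

**Theorem 2.5.** *In each class other than the $T$-symmetric one, every nonempty set $\mathcal X(J,\Gamma,A)$ is covered by the images of finitely many injective formulas. The family of all these sets has redundancy $1$.*

*Proof.* We first show that $\mathcal U(X_0)$ is never empty.

In the six classes with $\star=H$ or $\epsilon=-1$, choose a monic scalar polynomial $p$ over $\mathbb K$ of degree $\ell$. Choose it coprime to $p^\#(\lambda)=\epsilon^\ell\bar p(\epsilon\lambda)$ and such that $p(J)$ and $p^\#(J)$ are nonsingular. The matrix $p(J)p^\#(J)^{-1}$ preserves the form and commutes with $J$. Hence
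$$X=X_0\,p(J)p^\#(J)^{-1}\in\mathcal X.$$
A vector in $\Lambda_X\cap\Lambda_0^\perp$ gives row polynomials $a,b$ with $\deg a<\ell$, $\deg b<k-\ell$ and $(ap)[X_0]=(bp^\#)[X_0]$. Lemma 2.3 gives $ap=bp^\#$, so $a=0$. Thus $X$ is transversal. Its polynomial is $L=pI$, which is good.

In these six classes, the Sylvester equation in (2.4) has a unique solution for every good $L$. Uniqueness and $C^\star=\epsilon_1C$ give the required symmetry of $Z$.

In the $T$-skew-symmetric class, take any good $L$, and let $Me_j=\mu_je_j$ over $\mathbb C$. Equation (2.4) becomes
$$(\mu_i-\mu_j)\,e_i^TZe_j=e_i^TCe_j.\tag{2.8}$$
Here $Z$ is symmetric and $C$ is skew-symmetric. So the system is solvable, with the $g$ quantities $e_j^TZe_j$ free. Since the system is real, it has a real solution $Z$, and its homogeneous version has a real nonsingular solution $Z_0$. Replacing $Z$ by $Z+sZ_0$ replaces $\Pi$ by $\Pi+sZ_0\Pi_0$, which is nonsingular for all but finitely many $s$. So $\mathcal U(X_0)\neq\emptyset$ again. Locally in the Zariski topology, $Z$ is a rational function of $L$ and of $g$ of its own entries.

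By (2.7), the sets $\mathcal U(X_0)$ cover $\mathcal X$. The group $\mathcal G$ is covered by translates of the Cayley chart. Theorem 2.4 therefore gives every point of $\mathcal X$ a Zariski neighbourhood that is the image of an injective formula. Finitely many suffice because the Zariski topology is Noetherian. Now apply Lemma 2.2. $\square$

## 3. Lower bounds for monic $T$-symmetric and Hermitian $P(\lambda)$

In this section $\epsilon_1=\epsilon_2=1$, $A=I$ and $n\ge2$. Let $f$ be monic with $N$ simple real roots $\lambda_i$. Denote by $\mathcal P(f)$ the set of monic polynomials of degree $k$ in the given class with determinant $f$.

**Lemma 3.1.** *Let $J=\operatorname{diag}(\lambda_i)$. Every $P\in\mathcal P(f)$ equals $P_X$ for a unique $\Gamma=\operatorname{diag}(\gamma_i)$, $\gamma_i=\pm1$, and some $X\in\mathcal X(J,\Gamma,I)$. The columns of $X$ are unique up to factors of modulus one, and $X\mapsto P_X$ is an open map into $\mathcal P(f)$. For real $t$ with $f(t)\ne0$, the number of negative eigenvalues of $P(t)$ is $\sum_{\lambda_i>t}\gamma_i$.*

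*Proof.* The residues of $P^{-1}$ are selfadjoint of rank one, so
$$P(\lambda)^{-1}=\sum_i\frac{\gamma_ix_ix_i^\star}{\lambda-\lambda_i}.$$
Expansion at infinity gives (1.2) for $X=[x_1,\dots,x_N]$. Uniqueness follows from (2.1), and openness follows from continuity of the residues. Near $\lambda_i$, the small eigenvalue of $P(t)$ has the sign of $\gamma_i(t-\lambda_i)$. Since $P(t)$ is positive definite for large $t$, the count follows. $\square$

### 3.1. The extremal spectral data

For $1\le i\le n$, let
$$p_i(\lambda)=(\lambda-1+n-i)^{k-2\ell}\prod_{\substack{1\le j\le g\\ j\equiv i\ (\mathrm{mod}\ n)}}(\lambda-j)(\lambda-j-1).$$
Each $p_i$ has $k$ simple roots. The multiple eigenvalues of $P_*=\operatorname{diag}(p_1,\dots,p_n)$ are double. They form the set
$$\mathcal D=\{1,\dots,g\}\quad(k\text{ odd}),\qquad \mathcal D=\{2,\dots,g\}\quad(k\text{ even}),$$
so $|\mathcal D|=h$. At each $j\in\mathcal D$, two of the $p_i$ vanish with derivatives of opposite signs.

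Partial fractions of the $1/p_i$ give diagonal matrices $J_*$ and $\Gamma=\operatorname{diag}(\gamma_i)$, $\gamma_i=\pm1$, and a real $X_*\in\mathcal X(J_*,\Gamma,I)$. The blocks of $J_*$ and $\Gamma$ at $j\in\mathcal D$ are $jI_2$ and $E=\operatorname{diag}(1,-1)$.

For $0<\delta<1/2$, replace each block $jI_2$ by $jI_2-\delta E$. Call the result $J_\delta=\operatorname{diag}(\lambda_i)$, and put $f_\delta=\det(\lambda I-J_\delta)$. These eigenvalues are real and simple. Moving the roots of the $p_i$ accordingly shows that $\mathcal X(J_\delta,\Gamma,I)$ is nonempty.

**Example 3.2.** For $n=3$ and $k=2$ we have $h=2$ and
$$J_\delta=\operatorname{diag}(1,\,2-\delta,\,2+\delta,\,3-\delta,\,3+\delta,\,4),\qquad \Gamma=\operatorname{diag}(-1,1,-1,1,-1,1).$$

The next two lemmas give invariants that a formula cannot change, even across its poles.

**Lemma 3.3.** *In the $T$-symmetric case there are polynomials in $X$ whose signs $\chi_j(X)$, $j\in\mathcal D$, are nonzero on $\mathcal X(J_\delta,\Gamma,I)$ and have the following properties.*

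1. *Each $\chi_j$ is constant on the values of any formula.*
2. *Negating the two columns of block $j$ changes $\chi_j$ and no other $\chi_{j'}$.*

*Proof.* For $t\in\mathcal D\cup\{g+2\}$, let $S_t=\{i:(t-\lambda_i)\gamma_i<0\}$. Exactly $g$ of the $\gamma_i$ are negative, namely those at the left ends of the intervals $[j,j+1]$. The eigenvalues greater than $t$ carry equally many signs of each kind. Hence $|S_t|=g$. Let $\Delta_t(X)$ be the minor of $K_X$ on the columns $S_t$.

By (1.2), the matrix $K_X(tI-J_\delta)\Gamma K_X^T$ is zero for odd $k$ and equals $\operatorname{diag}(0,\dots,0,-I_n)$ for even $k$. Thus every $w\in\Lambda_X$ satisfies
$$\sum_{i\notin S_t}|t-\lambda_i|\,w_i^2\le\sum_{i\in S_t}|t-\lambda_i|\,w_i^2.$$
It follows that $\Delta_t\ne0$. It also follows that the basis of $\Lambda_X$ equal to the identity on the columns $S_t$ is bounded independently of $X$. So every ratio $\Delta_{t'}/\Delta_t$ is bounded on $\mathcal X$.

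Put $\chi_j=\operatorname{sign}(\Delta_j\Delta_{g+2})$. Restrict a formula to the line through two points of its domain. Then $\Delta_j/\Delta_{g+2}$ becomes a rational function of one variable with no real zero or pole. This proves (1).

The set $S_t$ contains one column of block $j$ if $t\ne j$, and none if $t=j$. This proves (2). $\square$

**Lemma 3.4.** *Let $\Phi$ be a formula for $\mathcal P(f)$, and let $t$ be real with $f(t)\ne0$. Then the inertia of $\Phi(u)(t)$ does not depend on $u$.*

*Proof.* Restricting to a line, we may assume $u\in\mathbb R$. The inertia is locally constant in $(t,u)$, so it suffices to cross one excluded value $u_0$.

Each leading principal minor has the form $(u-u_0)^eD(t,u)$, where $e\in\mathbb Z$, $D$ is regular at $u_0$, and $D(\cdot,u_0)\not\equiv0$. For $t$ greater than all roots of $f$, this minor is positive for every admissible $u$. Hence $e$ is even.

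For all but finitely many $t$, therefore, no leading principal minor changes sign at $u_0$. Jacobi's rule gives equal inertias on both sides. Local constancy in $t$ extends this to every $t$ with $f(t)\neq0$. $\square$

For $P\in\mathcal P(f_\delta)$ and $j\in\mathcal D$, let $\chi_j(P)$ be the number of negative eigenvalues of $P(j)$. In both settings, write $\chi=(\chi_j)_{j\in\mathcal D}$.

### 3.2. Counting representations

Let $R$ be the real closed field of real Puiseux series in a positive infinitesimal $\delta$. Let $\mathbb F\supset R$ be the field of Puiseux series in $\delta$ with coefficients in $\mathbb R(s)$, where $s=(s_j)_{j\in\mathcal D}$ are indeterminates.

Each $\sigma\in\{\pm1\}^{\mathcal D}$ defines an ordering of $\mathbb F$. The sign of a polynomial in $s$ is the sign of its lexicographically leading term at $s=\sigma$. This extends to quotients, and a series has the sign of its first nonzero coefficient. Let $\mathbb F_\sigma$ be the real closure for this ordering, and write $+$ for $\sigma=(1,\dots,1)$.

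**Lemma 3.5.** *Let $\mathbb E/\mathbb F$ be a finite extension, and let $\nu_\sigma$ be the number of $\mathbb F$-embeddings $\mathbb E\to\mathbb F_\sigma$. Then $2^h$ divides $\sum_\sigma\nu_\sigma$.*

*Proof.* By the Hermite–Sylvester theorem, $\nu_\sigma$ is the signature at $\sigma$ of the trace form of $\mathbb E/\mathbb F$. Diagonalize that form over $\mathbb F$. As a function of $\sigma$, the sign of each diagonal entry is $\pm\prod_{j\in S}\sigma_j$ for some $S\subseteq\mathcal D$. Its sum over $\sigma$ is $0$ or $\pm2^h$. $\square$

**Theorem 3.6.** *Let $n,k\ge2$. Each of the following families, indexed by $0<\delta<1/2$, has redundancy at least $2^h$:*

(a) *the $T$-symmetric sets $\mathcal X(J_\delta,\Gamma,I)$;*

(b) *the sets $\mathcal P(f_\delta)$, in the $T$-symmetric class or in the Hermitian class.*

*Proof.* Suppose the redundancy is at most $m$. By transfer, the member $\mathcal V$ with infinitesimal $\delta\in R$ has a list of formulas over $R$ of redundancy at most $m$. The list keeps this property over $\mathbb F_+$. Lemmas 3.3 and 3.4 also transfer. So each formula has a single value of $\chi$, which is the same over $R$ and over every $\mathbb F_\sigma$.

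*Step 1: points of $\mathcal V$ over $\mathbb F$.* Put
$$G(z)=\frac12\begin{bmatrix}z+z^{-1}&z-z^{-1}\\ z-z^{-1}&z+z^{-1}\end{bmatrix}.$$
Then $G(z)G(z')=G(zz')$, $G(z)EG(z)=E$ and $G(-z)=-G(z)$.

Let $J(s)$ be $J_*$ with block $j$ replaced by $jI_2-\delta G(s_j)E$. The matrix $J(s)\Gamma$ is symmetric, and $J(s)$ has characteristic polynomial $f_\delta$. Let $\Theta(s)$ be block diagonal, with $G(s_j)$ in block $j$ and ones elsewhere. With products of vectors taken entrywise,
$$\Theta(s)\Gamma\Theta(s)^T=\Gamma,\qquad J(\sigma s^2)=\Theta(s)J(\sigma)\Theta(s)^{-1},\qquad J(+)=J_\delta.\tag{3.1}$$

At $\delta=0$, the equations of $\mathcal X(J(s),\Gamma,I)$ have the solution $X_*$, and their derivative there is surjective. Choose $d$ real coordinates $y$ of $X$ so that the Jacobian in the remaining coordinates is nonsingular. For each $\eta\in\mathbb R^d$, Hensel's lemma gives a solution $X_\eta(s)$ with real coordinates in $\mathbb R(s)[[\delta]]$, constant term $X_*$, and $y=y(X_*)+\delta\eta$. Define
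$$V_\eta=X_\eta(s^2)\,\Theta(s)\quad\text{in case (a)},\qquad V_\eta=P_{X_\eta(s)}\quad\text{in case (b)}.$$
In both cases $V_\eta$ is a point of $\mathcal V$ with coordinates in $\mathbb F$.

*Step 2: $\chi(V_\eta)$ determines the ordering.* In case (a), the sign at $\sigma$ of an element of $\mathbb F$ is the sign at $+$ of its image under $s\mapsto\sigma s$. This substitution negates the columns of $V_\eta$ in exactly the blocks with $\sigma_j=-1$. By Lemma 3.3, the value of $\chi_j(V_\eta)$ at $\sigma$ is $\sigma_j$ times its value at $+$.

In case (b), apply (3.1) over $\mathbb F_\sigma$ with $\sqrt{\sigma s}$ in place of $s$. It shows that $V_\eta$ has the spectral data $(J(\sigma),\Gamma)$. Lemma 3.1 then gives $\chi_j(V_\eta)=1-\sigma_j$.

*Step 3: choice of $\eta$.* Work over $\mathbb F_+$. Call a point of $\mathcal V$ exceptional if no formula gives it between $1$ and $m$ representations. The exceptional set is semialgebraic with empty interior.

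The map $X\mapsto X\Theta(s)$ in case (a) is a homeomorphism. The map $X\mapsto P_X$ in case (b) is open, by (3.1) and Lemma 3.1. So the inverse image of the exceptional set has empty interior in a smooth set of dimension $d$, and hence has dimension less than $d$. Its projection to the coordinates $y$ lies in the zero set of a nonzero polynomial. That polynomial cannot vanish on all of $y(X_*)+\delta\mathbb R^d$. We fix $\eta$ so that $V=V_\eta$ is not exceptional.

*Step 4: conjugate representations.* Some formula $\Phi$ gives between $1$ and $m$ representations of $V$ over $\mathbb F_+$. Let $u$ be one of them and put $\mathbb E=\mathbb F(u)$. This is a finite extension of $\mathbb F$.

Every $\mathbb F$-embedding $\mathbb E\to\mathbb F_\sigma$ sends $u$ to a representation of $V$ by $\Phi$. Since $\Phi$ has only one value of $\chi$, Step 2 forces $\sigma=+$. By Lemma 3.5, the positive integer $\nu_+$ is divisible by $2^h$. Distinct embeddings give distinct representations, so $m\ge\nu_+\ge2^h$. $\square$

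**Corollary 3.7.** *For $n,k\ge2$, the family of all Hermitian sets $\mathcal P(f)$, with $f$ having simple real roots, has redundancy between $2^h$ and $2^{kn}$.*

*Proof.* Only the upper bound remains. For each $\Gamma=\operatorname{diag}(\pm1)$, compose the injective formulas of Theorem 2.5 with $X\mapsto P_X$. As normalization, require the first row of $X$ to be real; a sum of squares expresses this by one equation.

By unitary congruence, the polynomials whose eigenvectors all have nonzero first entry are dense. By Lemma 3.1, each of them comes from exactly $2^{kn}$ matrices $X$ with real first row. $\square$

**Remark 3.8.** For odd $k$, Theorem 3.6(a) does not depend on prescribing the leading coefficient. Replace the last equation of (1.2) by nonsingularity of $XJ^{k-1}\Gamma X^T$, as in [1]. The resulting set is still smooth, and Lemma 3.3 did not use that equation. The same proof therefore applies.

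## 4. Sharpness for $T$-symmetric $P(\lambda)$

In this section $P$ is $T$-symmetric, $A=I$, $n\ge2$, and $J$ has simple eigenvalues. Lemma 2.3, Theorem 2.4 and (2.7) hold with the same proofs for the variety $\mathcal X_{\mathbb C}$ of complex solutions, still with $\star=T$.

For a base point $X_0$, put $P_0=P_{X_0}$ and
$$\mathcal Q=\{(\mu,[v])\in\mathbb A^1\times\mathbb P^{n-1}:v^TP_0(\mu)v=0\}.$$
This variety has dimension $n-1$. It is irreducible over $\mathbb C$, since $n\ge2$ and $\det P_0$ is nonconstant and squarefree. We write $\operatorname{Sym}^e\mathcal Q$ for the variety of unordered $e$-tuples of its points.

**Lemma 4.1.** *The complex chart $\mathcal U(X_0)$ is isomorphic to $\mathcal G\times\Omega$, where $\Omega$ is a nonempty Zariski open subset of $\operatorname{Sym}^g\mathcal Q$. The isomorphism records $U$ and the eigenpairs of $L$, and is real if $X_0$ is real. These charts cover $\mathcal X_{\mathbb C}$.*

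*Proof.* Now $Z$ is skew-symmetric and $C$ is symmetric. By (2.8), equation (2.4) is solvable for a good $L$ exactly when $e^TCe=0$ for every eigenvector $e$ of $M$. The solution is then unique.

Write $e=\operatorname{col}(v,\mu v,\dots,\mu^{\ell-1}v)$, where $L(\mu)v=0$. We claim that
$$e^TCe=-v^TP_0(\mu)v.\tag{4.1}$$
Define a row vector $w$ by $\langle X_0J^r,w\rangle=\mu^rv$ for $0\le r<k$. Then $\langle Y,w\rangle=0$, so $w\in W$. Also $\langle K_0,w\rangle=e$, so $w-e^TK'\in\Lambda_0$. Since $\langle K_0(\hat J-\mu I),w\rangle=(M-\mu I)e=0$, we obtain
$$e^TCe=\langle w(\hat J-\mu I),w\rangle=\langle w(J-\mu I),w\rangle.$$
The pairing $\langle X_0J^r,w(J-\mu I)\rangle$ is zero for $r<k-1$ and equals $-P_0(\mu)v$ for $r=k-1$. Hence $w(J-\mu I)=-v^TP_0(\mu)X_0$, which proves (4.1).

Good polynomials $L$ correspond to sets of $g$ pairs $(\mu_j,[v_j])$ with distinct $\mu_j$ and linearly independent $e_j$. Theorem 2.4 now gives the isomorphism.

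To show that $\Omega\ne\emptyset$, diagonalize $J$ over $\mathbb C$. Then $\Gamma$ is diagonal. Choose a set $S$ of $g$ columns on which $K_0$ is nonsingular, and let $X$ be $X_0$ with these columns negated. Then $X$ is a solution, and
$$\langle K_X,K_0\rangle=-2K_{0,S}\Gamma_SK_{0,S}^T$$
is nonsingular. Let $L$ have the eigenpairs of $P_0$ indexed by $S$. It is good, and $L[X_0]=L[X]$. So $X\in\mathcal U(X_0)$. The covering assertion follows from (2.7). $\square$

For odd $k$, the space $\Lambda_X$ is neutral for both $\Gamma$ and $J\Gamma$. In that case Lemma 4.1 is a matrix version of [9, Theorem 1.3].

We use Witt's theorem [15], which holds over every real closed field [16]: *a nonsingular quadratic form over $\mathbb R(s)$ in at least three variables, indefinite for all but finitely many real $s$, has a nontrivial zero over $\mathbb R(s)$.*

**Lemma 4.2.** *Let $n\ge3$, let $X_0$ be real, and suppose $J$ has a real eigenvalue. Then the real points of $\mathcal Q$ are Zariski dense. Moreover, there are finitely many dominant real rational maps $\mathbb A^{h(n-1)}\dashrightarrow\operatorname{Sym}^h\mathcal Q$ such that every real point outside a proper subvariety has between $1$ and $2^h$ real preimages under one of them.*

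*Proof.* The real $\mu$ for which $P_0(\mu)$ is not definite form a nonempty compact semialgebraic set. It has no isolated point, because $P_0$ is indefinite on at least one side of each simple real eigenvalue. So it is a disjoint union of intervals $[a_i,b_i]$ with $a_i<b_i$.

Let $\mathcal Q_i\to\mathcal Q$ be the double cover obtained by substituting
$$\mu=\frac{a_i+b_is^2}{1+s^2}.$$
By Witt's theorem and stereographic projection, $\mathcal Q_i$ is rational over $\mathbb R$. This proves the first assertion.

Symmetric powers of $\mathcal Q_i$ are rational too. Indeed, a general unordered tuple in affine space is encoded by the monic polynomial vanishing at its first coordinates, together with the interpolating polynomials of its other coordinates. We may therefore use the maps
$$\prod_i\operatorname{Sym}^{m_i}\mathcal Q_i\longrightarrow\operatorname{Sym}^h\mathcal Q,\qquad \sum_im_i=h.$$

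A general real point of the target consists of $h$ distinct points, none of them over an endpoint. Suppose it has $r_i$ real points over $(a_i,b_i)$, and $r'$ conjugate pairs. Choose $m_1=r_1+2r'$ and $m_i=r_i$ for $i>1$.

In a real preimage, each real point must have a real lift. It has exactly two, both in the cover belonging to its interval. These lifts fill all factors with $i>1$. Each conjugate pair must therefore lift to $\mathcal Q_1$, which it does in two ways. The number of real preimages is $2^{\sum r_i+r'}\le2^h$. $\square$

**Lemma 4.3.** *Let $n\ge3$ and suppose $J$ has a real eigenvalue. Every irreducible component $\mathcal Z$ of $\mathcal X_{\mathbb C}$ with a real point is birational over $\mathbb R$ to the product of an affine space and $\operatorname{Sym}^h\mathcal Q$, for a suitable real base point.*

*Proof.* By Lemmas 4.1 and 4.2, every chart with a real base point has a real point. By (2.7), every real solution therefore lies in a chart with a real base point. For odd $k$ we have $h=g$, and the result follows from the Cayley transform on the components of $\mathcal G$.

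Let $k$ be even, so that $h=g-1$ and $d=g(n-1)$. Write $U_a=I-2aa^T/(a^Ta)$. Take a real point $X_1\in\mathcal Z$ and a real reflection $U_{a_1}$. Choose a real $X_0$ with $U_{a_1}X_1\in\mathcal U(X_0)$. The matrices $U_aX$ with $X\in\mathcal U(X_0)$ form an irreducible set containing $X_1$. By smoothness, this set lies in $\mathcal Z$.

Write $L_X$ for the polynomial attached to a transversal $X$. Fix a general real point $(\mu,[v])\in\mathcal Q$, with $\mu$ not an eigenvalue of $J$. By Lemma 4.1,
$$\mathcal U'=\{X\in\mathcal U(X_0):L_X(\mu)v=0\}$$
is birational over $\mathbb R$ to $\operatorname{Sym}^{g-1}\mathcal Q$.

For transversal $X$, define column vectors $z$ and $b$ by
$$K_Xz=0,\qquad X_0J^rz=\mu^rv\quad(0\le r<\ell),\qquad b=X_0J^\ell z-\mu^\ell v.$$
Neither vector changes when $X$ is replaced by $U_aX$. Multiplying (2.6) by $z$ gives
$$L_X(\mu)v=XJ^\ell z-b.$$
If $X\in\mathcal U'$, then $XJ^\ell z=b$. Here $b\ne0$: otherwise both $K_X$ and $K_0$ would annihilate $(J-\mu I)z$, making $\mu$ an eigenvalue of $J$. Consequently
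$$L_{U_aX}(\mu)v=(U_a-I)b=-\frac{2a^Tb}{a^Ta}\,a.$$
When $a^Tb\ne0$, this recovers $[a]$, and then $X$, from $U_aX$. So $([a],X)\mapsto U_aX$ is generically injective from $\mathbb P^{n-1}\times\mathcal U'$ to $\mathcal Z$. Both varieties have dimension $d$, so the map is birational. $\square$

**Theorem 4.4.** *Let $k\ge2$. Consider the nonempty $T$-symmetric sets $\mathcal X(J,\Gamma,I)$ for which $J$ has simple real eigenvalues.*

1. *For $n\ge3$, this family has redundancy exactly $2^h$. The same holds for the larger family in which $J$ has simple eigenvalues, at least one of them real.*
2. *For $n=2$, the image of every formula is nowhere dense, so the redundancy is infinite.*

*Proof.* For $n\ge3$, the lower bound is Theorem 3.6(a). For the upper bound, compose the maps of Lemmas 4.2 and 4.3 on each component $\mathcal Z$. Outside a proper subvariety, each real point of $\mathcal Z$ then has between $1$ and $2^h$ representations by some formula. Since $\mathcal Z$ is smooth, the excluded real points are nowhere dense. Now apply Lemma 2.2.

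For $n=2$, the curve $\mathcal Q$ is birational to $y^2=-\det P_0(\mu)$, which has genus $k-1\ge1$. By Lemma 4.1, the Abel–Jacobi map gives a nonconstant rational map from every component of $\mathcal X_{\mathbb C}$ to an abelian variety. Every rational map from affine space to an abelian variety is constant. So no formula dominates a component. $\square$

## 5. Conclusions

The constraints in the spectral decomposition of [1] can be solved by one-to-one rational formulas in seven of the eight classes. In the monic real symmetric case with simple real eigenvalues, formulas of bounded size have optimal redundancy $2^h$ for $n\ge3$, and no rational parametrization exists for $n=2$. The lower bound $2^h$ persists for direct parametrizations of the monic real symmetric or Hermitian polynomials.

The exponential bound uses the uniform bound on size; it is not asserted for a single spectrum with formulas of unrestricted size. We have not determined the exact redundancy of the sets $\mathcal P(f)$. Our $T$-symmetric upper bound does not cover multiple eigenvalues or spectra with no real eigenvalue.

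## References

[1] K. Zhao, S. Yuan, Z. Liu, Spectral decomposition of $(\star,\epsilon_1,\epsilon_2)$-structured matrix polynomials, arXiv:2606.07176.

[2] I. Gohberg, P. Lancaster, L. Rodman, *Matrix Polynomials*, Academic Press, 1982.

[3] M. T. Chu, S.-F. Xu, Spectral decomposition of real symmetric quadratic $\lambda$-matrices and its applications, Math. Comp. 78 (2009).

[4] Z. Jia, M. Wei, A real-valued spectral decomposition of the undamped gyroscopic system with applications, SIAM J. Matrix Anal. Appl. 32 (2011).

[5] P. Lancaster, U. Prells, Inverse problems for damped vibrating systems, J. Sound Vib. 283 (2005).

[6] P. Lancaster, I. Zaballa, On the inverse symmetric quadratic eigenvalue problem, SIAM J. Matrix Anal. Appl. 35 (2014).

[7] P. Lancaster, U. Prells, Isospectral families of high-order systems, Z. Angew. Math. Mech. 87 (2007).

[8] S. D. Garvey, F. Tisseur, S. Wang, A parametrization of structure-preserving transformations for matrix polynomials, MIMS EPrint 2022.12.

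[9] L. Ji, F. Suzuki, Arithmetic and birational properties of linear spaces on intersections of two quadrics, arXiv:2402.18857.

[10] P. Lancaster, L. Rodman, *Algebraic Riccati Equations*, Oxford University Press, 1995.

[11] E. Becker, L. Bröcker, On the description of the reduced Witt ring, J. Algebra 52 (1978).

[12] O. Benoist, A. Pirutka, On the rationality of some real threefolds, arXiv:2412.13624.

[13] D. Mumford, *Tata Lectures on Theta II*, Birkhäuser, 1984.

[14] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[15] E. Witt, Theorie der quadratischen Formen in beliebigen Körpern, J. Reine Angew. Math. 176 (1937).

[16] R. Elman, T. Y. Lam, A. Prestel, On some Hasse principles over formally real fields, Math. Z. 134 (1973).
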